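# Resilient Nash Equilibrium Seeking without a Truthful Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing resilient algorithms for distributed Nash equilibrium (NE) seeking need truthful agents to outnumber adversarial ones, or need outside information about whom to trust. We show that observed actions can replace both. The idea is to give a message only as much influence as its sender pays for by visibly deviating in its action. We consider unconstrained games with a strongly monotone, Lipschitz pseudo-gradient, on synchronous directed networks. Suppose that the truthful agents are strongly connected by links on which they both hear and observe each other, and that every agent is observed by a truthful one. Then, for any number of colluding adversaries, our algorithm tracks the truthful agents' equilibrium response with an error proportional to the adversaries' own movement. Play converges to the NE if and only if the adversaries' regret vanishes. For any known family of possible adversary sets, we also characterize the pairs of communication and observation graphs on which a deterministic algorithm can converge whenever the adversaries' actions settle or their regret vanishes. If the two graphs coincide and are undirected, and there are at most $D$ adversaries, the condition is $(D+1)$-connectivity, in place of the classical $2D+1$.

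## I. Introduction

Distributed NE seeking is used to coordinate self-interested agents in power networks, markets and robot teams. In the partial information setting, an agent does not see all the actions on which its cost depends, and estimates them from its neighbours' messages [2], [3]. Those neighbours are its competitors, so they may lie.

Gadjov and Pavel [1] addressed this problem by adding an *observation graph*, along which actions are seen directly and cannot be falsified. Their algorithm discards the $D$ largest and $D$ smallest reports about each unobserved action. It converges under three conditions:

- each truthful agent hears at most $D$ adversaries, and more truthful agents than that;
- the graphs are $(2D+1)$-information robust;
- the adversaries take gradient steps at averages of truthful messages.

They regard the local majority as indispensable, and leave open how far the last condition can be relaxed.

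In the consensus and optimization literature, such majority conditions are standard [4], [5]. They go back to Dolev's theorem that reliable transmission against $D$ faults needs connectivity $2D+1$ [6], which extends to general families of faulty sets by considering pairs of sets [7]. Known ways around this bound add a resource. Examples are nodes known to be trustworthy [8], stochastic trust measurements [9], recently applied to aggregative games [10], and multicast links combined with secret randomness [11], [12].

In the game theory literature, the idea that a signal is credible because it is costly goes back to Spence [13]. Repeated games on networks have been studied with unilateral deviations [14] and with transferable tokens [15], and deception through actions has been studied for extremum seeking [16]. In distributed computing, resource-competitive algorithms bound the cost to honest parties by the expenditure of the attacker [17].

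*Contributions.* We use a feature of the model of [1] that filtering leaves unused: the liars are players. If play is to converge, their actions must converge too. So if sustaining a lie requires visible movement, liars must eventually give up or prevent their own convergence. The difficulty is that the truthful agents must also stop moving, without knowing who is lying. Under the strong monotonicity assumption of [1], we prove the following.

1. **Any number of adversaries (Theorem 1).** Suppose the truthful agents are strongly connected by links common to both graphs and together observe everyone. We give an algorithm that needs no knowledge of the topology or of the number of adversaries. With no assumption on adversarial behaviour, its error is bounded linearly by the adversaries' movement, and also by the size of their own gradients. Against adversaries that follow gradient play, it converges linearly with a time constant polynomial in the dimension and condition number.
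2. **The exact graph condition (Theorem 2).** For arbitrary directed graphs and any known family of adversary sets, we give a necessary and sufficient condition for a deterministic algorithm to converge whenever the adversaries settle, or whenever their regret vanishes. When every communication link is also an observation link, it is the condition already needed against adversaries that only stay silent.

The price is that an adversary that never settles can keep truthful agents from settling. We show that this is unavoidable beyond the classical threshold. To our knowledge, these are the first exact NE seeking guarantees from messages and observed actions that need neither a truthful majority nor trust information.

Section II formulates the problem and Section III introduces the graph conditions. Section IV presents the algorithms, which are analysed in Section V. Section VI gives an example and Section VII concludes.

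### A. Notation and Terminology

We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Inequalities, minima and maxima of vectors are componentwise. The in-neighbours of $i$ in a directed graph $\mathcal G$ form the set $\mathcal N_i^{in}(\mathcal G)$, and $\mathcal G-A$ is the graph with the nodes in $A$ deleted. Unions and intersections of graphs refer to their edge sets.

## II. Problem Formulation

Each agent $i\in\mathcal N=\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$ and has a private cost $J_i(x)$, continuously differentiable in $x_i$. Let $n=\sum_i n_i$, $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}(F_i)_{i\in\mathcal N}$.

**Assumption 1.** $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$.

The NE $x^*$ is then the unique zero of $F$. Let $\kappa=L/\mu$. The indices, the dimensions, $\mu$ and $L$ are public.

As in [1], there is a communication graph $\mathcal G_c$ and an observation graph $\mathcal G_o$, and every agent observes itself. At each step $k=0,1,\dots$, agent $i$ plays $x_i[k]$ and sends messages. It then sees $x_j[k]$ for $j\in\mathcal N_i^{in}(\mathcal G_o)$ and receives the messages from $\mathcal N_i^{in}(\mathcal G_c)$.

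The agents are split into a nonempty truthful set $\mathcal T$ and an adversarial set $\mathcal A$. A truthful agent follows the algorithm. Its choices are deterministic functions of its own cost function, the public data, and what it has seen and heard. Realized costs are not available to it. Adversaries know everything, may collude, and choose their actions and messages arbitrarily. They may send different messages to different neighbours, or none.

Write $x=(u,w)$, where $u$ collects the truthful actions and $w$ the adversarial ones. Split $F=(F_{\mathcal T},F_{\mathcal A})$ accordingly. The *equilibrium responses* $\varphi$ and $\psi$ are defined by
$$F_{\mathcal T}(\varphi(w),w)=0,\qquad F_{\mathcal A}(u,\psi(u))=0 .$$
The adversaries' *regret* at step $k$ is
$$\rho[k]=\sum_{j\in\mathcal A}\Big(J_j(x[k])-\min_y J_j(y,x_{-j}[k])\Big).$$

**Lemma 1.** Under Assumption 1, $\varphi$ and $\psi$ are well defined and $\kappa$-Lipschitz, and
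$$\|w-\psi(u)\|\le \frac{\|F_{\mathcal A}(u,w)\|}{\mu},\qquad 2\mu\rho[k]\le\|F_{\mathcal A}(x[k])\|^2\le 2L\rho[k].\tag{1}$$
Let $0<\alpha\le\mu/L^2$, $q=1-\alpha\mu/2$ and $\hat x=(u,\psi(u))$. Then:

1. $\|x-\alpha F(x)-x^*\|\le q\|x-x^*\|$;
2. $\|u-\alpha F_{\mathcal T}(u,w)-\varphi(w)\|\le q\|u-\varphi(w)\|$;
3. $\|u-\alpha F_{\mathcal T}(\hat x)-u^*\|\le q\|u-u^*\|$ and $\|\hat x-x^*\|\le\kappa\|u-u^*\|$.

*Proof.* See the Appendix. ∎

The goal in [1] is $x[k]\to x^*$. This forces $\rho[k]\to0$, which no algorithm can impose on the adversaries. The most one can ask is that this necessary condition also be sufficient. For adversaries that ignore their costs, one can still ask that the truthful agents respond correctly to what is actually played.

**Definition 1.** Let $\mathfrak A$ be a nonempty family of proper subsets of $\mathcal N$. Consider all games satisfying Assumption 1, all $\mathcal A\in\mathfrak A$ and all adversarial behaviours. An algorithm is

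- *S-resilient* if $w[k]\to\bar w$ implies $u[k]\to\varphi(\bar w)$;
- *R-resilient* if $\rho[k]\to0$ implies $x[k]\to x^*$.

---

**Objective:** Determine the triples $(\mathcal G_c,\mathcal G_o,\mathfrak A)$ that admit a resilient algorithm, and design one.

---

## III. Witnesses and Verifiable Graphs

Let both graphs be the undirected cycle $1-2-4-3-1$, with at most one adversary. Agent 1 receives two reports about $x_4$, and no vote can decide between them. However, it also observes the two agents that make the reports. We will see that this is enough.

Our first algorithm uses the following condition.

**Assumption 2.** The subgraph of $\mathcal G_c\cap\mathcal G_o$ induced by $\mathcal T$ is strongly connected, and every agent is observed by a truthful agent.

To treat arbitrary graphs, let $\mathcal G=\mathcal G_c\cup\mathcal G_o$. For $A,B\in\mathfrak A$ and $i\notin A\cup B$, define:

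- $R(i,A,B)$, the set of agents with a path to $i$ in $\mathcal G-(A\cup B)$, including $i$;
- $O(i,A,B)$, the set of agents observed by some member of $R(i,A,B)$.

If $i$ knows only that the adversary set is $A$ or $B$, then $O(i,A,B)$ consists of the agents whose actions it can learn without relying on a suspect.

**Definition 2.** The pair $(\mathcal G_c,\mathcal G_o)$ is *$\mathfrak A$-verifiable* if, for all $A,B\in\mathfrak A$ and $i\notin A\cup B$, at least one of the following holds:

- (V1) $O(i,A,B)=\mathcal N$;
- (V2) $O(i,A,B)$ meets both $A\setminus B$ and $B\setminus A$.

Requiring (V1) always is the classical kind of condition. The new alternative (V2) says that when two camps contradict each other, one member of each is in view. For $A=B$, only (V1) is possible.

**Lemma 2.**

1. Suppose every edge of $\mathcal G_c$ is in $\mathcal G_o$. The pair is $\mathfrak A$-verifiable if and only if, for each $A\in\mathfrak A$, the graph $\mathcal G_o-A$ is strongly connected and every agent has an observer outside $A$.
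2. Under the graph assumptions of [1], (V1) always holds. These assumptions are as follows. For $A\in\mathfrak A$, each agent outside $A$ has at most $D$ $\mathcal G_c$-in-neighbours in $A$. For each proper subset $S$ that contains all observers of some agent, there is an agent outside $S$ with at least $2D+1$ $\mathcal G_c$-in-neighbours in $S$.

*Proof.* Write $R$ and $O$ for the two sets. Every in-neighbour of $R$ in $\mathcal G$ lies in $R\cup A\cup B$.

(1) Take $A=B$. An agent outside $A$ that is observed by a member of $R$ belongs to $R$. So (V1) for all $i\notin A$ implies the stated condition.

Conversely, assume that condition and let $m\notin O$. Take a path in $\mathcal G_o-B$ from an observer of $m$ to $i$. It starts outside $R$. The node just before it first enters $R$ lies in $A\setminus B$ and is observed by a member of $R$. By symmetry, $O$ also meets $B\setminus A$.

(2) If $m\notin O$, then $S=\mathcal N\setminus R$ contains all observers of $m$. So some member of $R$ has $2D+1$ $\mathcal G_c$-in-neighbours in $A\cup B$, which is impossible. ∎

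The next lemma adapts the indistinguishability argument of [6]. It also records what the adversaries have to play.

**Lemma 3.** Let $m\notin O=O(i,A,B)$. For $\theta\in\{0,1\}$, consider the game with scalar actions and costs
$$J_m=\tfrac12(x_m-\theta)^2,\qquad J_i=\tfrac12(x_i-x_m)^2,\qquad J_j=\tfrac12x_j^2\quad(j\ne i,m).$$
For any algorithm, there are a run 0 with $(\theta,\mathcal A)=(0,A)$ and a run 1 with $(\theta,\mathcal A)=(1,B)$ such that:

1. agent $i$ plays the same actions in both runs;
2. each adversary in $O\setminus(A\cap B)$ copies the actions it plays in the other run, where it is truthful;
3. every other adversary always plays its NE action.

*Proof.* Both games satisfy Assumption 1 with $\mu=1/2$ and $L=2$. Their NE is $x_m=x_i=\theta$, with all other actions zero.

Construct the runs together, step by step, with adversarial actions as in (2) and (3). In run 0, members of $A\setminus B$ send to $R=R(i,A,B)$ what they send in run 1. In run 1, members of $B\setminus A$ send to $R$ what they send in run 0. Adversaries send nothing else. This is well defined because truthful choices depend only on earlier steps.

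Since $m\notin O\supseteq R$, the members of $R$ have the same costs in both runs. Their in-neighbours outside $R$ lie in $A\cup B$ and send them the same messages in both runs. Those they observe also play the same actions, since members of $O\cap A\cap B$ play $0$. By induction on $k$, all members of $R$ behave identically in the two runs. ∎

## IV. Proposed Algorithms

Both algorithms work in iterations. In the first step of iteration $t$, each truthful agent plays its *base action* $\xi_i(t)$. We write $\xi(t)=(u_t,w_t)$ for the whole profile played at that step, adversaries included.

A *sweep* consists of $N$ steps, of which the $j$th is the *slot* of agent $j$. A truthful agent $j$ plays $\xi_j(t)+s_je$ in its slot, where $e$ is a fixed unit vector and $s_j\ge0$. Unless stated otherwise, it plays $\xi_j(t)$ at all other steps.

The *stake* of any agent $j$ in a sweep is the distance between its action in its slot and $\xi_j(t)$. Every observer of $j$ can measure it. Define:

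- $\delta_t$, the largest adversarial stake in iteration $t$;
- $M_t$, the maximum of $\|w[k]-w_t\|$ over iteration $t$ and the first step of the next one;
- $g_t$, the maximum of $\|F_{\mathcal A}(x[k])\|/\mu$ over iteration $t$.

**Lemma 4.** $\delta_t\le M_t$ and $\delta_t\le2g_t$.

*Proof.* The first bound is immediate. In an adversary's slot, the truthful agents play $u_t$, as they do in the first step. By (1), the adversarial profile is within $g_t$ of $\psi(u_t)$ at both steps. ∎

This is the reason for separate slots. If everyone staked at once, an adversary whose best response follows a truthful agent's action could stake with no regret.

Stakes cannot follow a preset schedule. If the schedule tends to zero, adversaries can copy it and still converge. If it does not, the truthful agents fail to converge. In Algorithm 1, stakes are therefore driven by the agents' remaining uncertainty.

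Agent $i$ keeps an estimate $v^i\in\mathbb R^n$ and a radius $r_i$. Let $\mathcal N_i=\mathcal N_i^{in}(\mathcal G_c\cap\mathcal G_o)$.

---

**Algorithm 1:** NE Seeking with Stakes

Initially $\xi_i(0)$ is arbitrary, $v^i=0$ and $r_i=0$. By convention, $\xi(-1)=0$. In iteration $t=0,1,\dots$, each $i\in\mathcal T$ does the following.

**1.** Play $\xi_i(t)$ for one step and set
$$s_i=2\max\Big\{r_i,\ \max_{m\in\mathcal N_i^{in}(\mathcal G_o)}\|\xi_m(t)-\xi_m(t-1)\|_\infty\Big\}.$$

**2.** Perform $N$ sweeps. After each one, raise $s_i$ to the largest stake in $\mathcal N_i$, if that is larger. Let $\sigma_j$ be the stake of $j$ in the last sweep.

**3.** Set $\ell^i=h^i$ equal to $\xi(t)$ in the blocks that $i$ observes, and to $v^i$ in the other blocks. For $N-1$ steps, send $(\ell^i,h^i)$ and update
$$\ell^i\leftarrow\min\Big\{\ell^i,\ \min_{j\in\mathcal N_i}\max\{\ell^j,\ v^i-\sigma_j\mathbf 1\}\Big\},$$
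$$h^i\leftarrow\max\Big\{h^i,\ \max_{j\in\mathcal N_i}\min\{h^j,\ v^i+\sigma_j\mathbf 1\}\Big\}.$$
Here $(\ell^j,h^j)$ is the message received from $j$. Missing or malformed messages are skipped.

**4.** Set $v^i=\frac12(\ell^i+h^i)$, $r_i=\frac12\|h^i-\ell^i\|_\infty$ and
$$\xi_i(t+1)=\xi_i(t)-\alpha F_i(v^i).$$

---

An iteration takes $H=N(N+1)$ steps. No agent is ever classified or excluded. Instead, neighbour $j$ can stretch the box $[\ell^i,h^i]$ only to distance $\sigma_j$ from the current estimate. Flooding extreme values and taking their midpoint is borrowed from [18], and clipping around one's own estimate appears in [19]. Here the clipping radius is bought by the sender.

Algorithm 1 ignores links on which the sender is not observed. Algorithm 2 uses all links, and assumes that $\mathfrak A$ is known.

We describe it as if messages could be sent on every edge of $\mathcal G$. To serve the edges of $\mathcal G_o$ that are not in $\mathcal G_c$, agent $j$ writes its messages as a list of reals of fixed length. It then plays $\xi_j(t)+t^{-1}\tanh(y)\,e$ for each entry $y$ in turn. These extra steps lie outside the sweeps.

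---

**Algorithm 2:** NE Seeking on Verifiable Graphs

In iteration $t=1,2,\dots$, each $i\in\mathcal T$ plays $\xi_i(t)$ and sets $s_i=0$ and $c_i=0$. It then performs $2t+1$ *trials*, each consisting of Steps 1–4.

**1.** Perform one sweep. The *record* of agent $m$ is the pair consisting of $\xi_m(t)$ and its stake in this sweep.

**2.** For each $B\in\mathfrak A$ with $i\notin B$, start a table containing the records of the agents that $i$ observes. For $N-1$ rounds, send the table and merge into it the tables for $B$ received from in-neighbours outside $B$. An entry that receives two different records, or the symbol $\bot$, becomes $\bot$ for the rest of the trial.

**3.** Say that $B$ *survives* at $i$ if its table has a record for every agent, has no $\bot$, and shows a stake of at least $\lfloor c_i/2\rfloor/t$ for every agent outside $B$.

**4.** The trial *succeeds* at $i$ if some set survives and all surviving sets have the same table. In that case, accept the base profile in this table and raise $s_i$ to the largest stake in it, if that is larger. Otherwise the trial *fails*: set $c_i\leftarrow c_i+1$ and then $s_i\leftarrow\max\{s_i,c_i/t\}$.

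After the trials, let $v^i$ be the last profile accepted in this iteration, and set $\xi_i(t+1)=\xi_i(t)-(\mu/L^2)F_i(v^i)$. If no profile was accepted, keep the base action.

---

## V. Convergence Analysis

### A. Any Number of Adversaries

For Algorithm 1, let $\Delta_t=\|\xi(t)-\xi(t-1)\|_\infty$ and define
$$\varepsilon_{-1}=0,\qquad\varepsilon_t=\tfrac12(\varepsilon_{t-1}+\Delta_t+\delta_t).\tag{2}$$
The next lemma shows that the estimation error halves in each iteration, up to actual movement and the adversaries' stakes.

**Lemma 5.** Under Assumption 2, at the end of iteration $t$ every $i\in\mathcal T$ satisfies
$$\|v^i-\xi(t)\|_\infty\le\min\{\varepsilon_t,r_i\},\qquad r_i\le2\varepsilon_t.\tag{3}$$
During iteration $t$, all truthful stakes are at most $8\varepsilon_t$, and all truthful vectors $v^i,\ell^i,h^i$ are within $2\varepsilon_t$ of $\xi(t)$ in the maximum norm.

*Proof.* The bounds (3) hold for $t=-1$. Assume them for $t-1$. At the start of iteration $t$, put
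$$\bar r=\max_{i\in\mathcal T}r_i,\qquad E=\max_{i\in\mathcal T}\|v^i-\xi(t)\|_\infty .$$
Then $E\le\min\{\varepsilon_{t-1},\bar r\}+\Delta_t$. Hence $K:=E+\delta_t\le2\varepsilon_t$.

*Stakes.* Every agent has a truthful observer, so the largest truthful $s_i$ in Step 1 equals $2\max\{\bar r,\Delta_t\}$, which is at least $E$. By strong connectivity, every truthful $s_i$ is at least this large after $N-1$ sweeps. Thus $\sigma_j\ge E$ for all $j\in\mathcal T$.

Step 2 only takes maxima, so no truthful stake exceeds $\max\{2\bar r,2\Delta_t,\delta_t\}$. This is at most $8\varepsilon_t$, because $\bar r\le2\varepsilon_{t-1}\le4\varepsilon_t$ and $\Delta_t,\delta_t\le2\varepsilon_t$.

*The boxes stay small.* We claim that $\ell^i\ge\xi(t)-K\mathbf 1$ throughout Step 3, for all $i\in\mathcal T$. This holds initially. A truthful neighbour $j$ contributes a vector at least $\ell^j$, which satisfies the bound by induction. An adversarial neighbour contributes a vector at least $v^i-\delta_t\mathbf 1\ge\xi(t)-K\mathbf 1$. Symmetrically, $h^i\le\xi(t)+K\mathbf 1$. Also, $\ell^i\le h^i$ at all times.

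*The boxes contain the truth.* Fix a scalar coordinate $p$. Some truthful agent starts with $\ell_p=\xi_p(t)$. Suppose that $j\in\mathcal T\cap\mathcal N_i$ has $\ell^j_p\le\xi_p(t)$. Since $v^i_p-\sigma_j\le v_p^i-E\le\xi_p(t)$, the next update gives $\ell^i_p\le\xi_p(t)$. After $N-1$ steps this holds for all truthful agents. The same argument applies to $h^i$.

So all coordinates of $\xi(t)-\ell^i$ and $h^i-\xi(t)$ end up in $[0,K]$. The midpoint is therefore within $K/2$ of $\xi(t)$, and also within $r_i$, and $r_i\le K$. ∎

We now adapt Assumption 3 of [1] to our time scale. Say that the adversaries follow *gradient play* if each $j\in\mathcal A$ updates at every step by
$$x_j[k+1]=x_j[k]-\frac{\alpha}{H}F_j(v^j[k]).$$
Here each coordinate of $v^j[k]$ may be any weighted average of the corresponding coordinates of $x[k]$ and of the truthful estimates and messages of the current iteration. The messages these adversaries send remain arbitrary.

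**Theorem 1.** Let Assumptions 1 and 2 hold, and run Algorithm 1 with
$$0<\alpha\le\frac{\mu^3}{2^{12}\,nL^4}.$$
Put $\lambda=1-\alpha\mu/8$ and $R_0=\|x[0]\|+\|x^*\|$. There is a constant $C$, depending only on $\kappa$, such that the following hold at every step $k$ of every iteration $t$.

(a) For any adversarial behaviour,
$$\|u[k]-\varphi(w[k])\|\le C\lambda^tR_0+C\sum_{\tau=0}^t\lambda^{t-\tau}M_\tau .$$

(b) For any adversarial behaviour,
$$\|x[k]-x^*\|\le C\lambda^tR_0+C\sum_{\tau=0}^t\lambda^{t-\tau}g_\tau .$$

(c) If the adversaries follow gradient play, then $\|x[k]-x^*\|\le C\lambda^tR_0$.

*Proof.* Let $\beta=\alpha Ln$, so that $\alpha L\le\beta\le2^{-12}\kappa^{-3}$. By Lemma 5 and $N\le n$,
$$\|u_{t+1}-u_t+\alpha F_{\mathcal T}(\xi(t))\|\le\alpha L\sqrt{Nn}\,\varepsilon_t\le\beta\varepsilon_t.\tag{4}$$
In each case we choose an error $z_t$ and an input $d_t$ such that
$$\begin{aligned}z_{t+1}&\le(1-\alpha\mu/4)z_t+9\beta\varepsilon_t+d_t,\\ \varepsilon_{t+1}&\le\tfrac34\varepsilon_t+4\alpha L\kappa^2z_t+d_t.\end{aligned}\tag{5}$$

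*Case (a).* Let $z_t=\|u_t-\varphi(w_t)\|$. Lemma 1(2), Lemma 4 and (4) give
$$z_{t+1}\le qz_t+\beta\varepsilon_t+\kappa M_t,$$
$$\Delta_{t+1}\le\alpha Lz_t+\beta\varepsilon_t+M_t,\qquad\delta_{t+1}\le M_{t+1}.$$
With (2), this yields (5) for $d_t=\kappa(M_t+M_{t+1})$.

*Case (b).* Let $z_t=\|u_t-u^*\|$. By (1), $\xi(t)$ is within $g_t$ of $(u_t,\psi(u_t))$. Lemma 1(3) and (4) give
$$z_{t+1}\le qz_t+\beta\varepsilon_t+\alpha Lg_t,$$
$$\|u_{t+1}-u_t\|\le\alpha L\kappa z_t+\beta\varepsilon_t+\alpha Lg_t .$$
Since $\psi$ is $\kappa$-Lipschitz, $\|w_{t+1}-w_t\|\le\kappa\|u_{t+1}-u_t\|+g_t+g_{t+1}$. Therefore
$$\Delta_{t+1}\le\alpha L\kappa^2z_t+\kappa\beta\varepsilon_t+2g_t+g_{t+1}.$$
Together with $\delta_{t+1}\le2g_{t+1}$, this yields (5) for $d_t=2(g_t+g_{t+1})$.

*Case (c).* Let $z_t=\|\xi(t)-x^*\|$. By Lemma 5, every point at which any agent evaluates its gradient in iteration $t$ is within $8\varepsilon_t+M_t$ of $\xi(t)$ in the maximum norm. Summing the adversaries' steps gives $M_t\le\alpha Lz_t+\beta(8\varepsilon_t+M_t)$, so
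$$M_t\le2\alpha Lz_t+16\beta\varepsilon_t.\tag{6}$$
For the same reason,
$$\|\xi(t+1)-\xi(t)+\alpha F(\xi(t))\|\le\beta(8\varepsilon_t+M_t).$$
By Lemma 1(1) and (6), the first line of (5) holds with $d_t=0$, and $\Delta_{t+1}\le2\alpha Lz_t+16\beta\varepsilon_t$. Applying (6) at $t+1$ gives
$$\delta_{t+1}\le2\alpha Lz_{t+1}+16\beta\varepsilon_{t+1}\le2\alpha Lz_t+\beta\varepsilon_t+16\beta\varepsilon_{t+1}.$$
Hence $(2-16\beta)\varepsilon_{t+1}\le(1+17\beta)\varepsilon_t+4\alpha Lz_t$. This implies the second line of (5) with $d_t=0$.

*Conclusion.* Let $V_t=z_t+\eta\varepsilon_t$ with $\eta=1/(32\kappa^3)$. Then $4\alpha L\kappa^2\eta=\alpha\mu/8$, $9\beta\le\eta/8$ and $\lambda\ge7/8$. So (5) gives
$$V_{t+1}\le\lambda V_t+2d_t.\tag{7}$$
Since $2\varepsilon_0\le\|x[0]\|+\delta_0$, the initial value $V_0$ is at most a constant depending on $\kappa$ times $R_0+M_0$, $R_0+g_0$ or $R_0$, respectively. In case (c) we use (6) to bound $\delta_0$.

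At most one truthful agent stakes at a time, so $\|u[k]-u_t\|\le8\varepsilon_t$. The three errors in the statement are therefore at most
$$z_t+8\varepsilon_t+\kappa M_t,\qquad\kappa(z_t+8\varepsilon_t)+g_t,\qquad z_t+8\varepsilon_t+M_t,$$
respectively. Iterating (7), and using (6) in case (c), proves the theorem. ∎

**Corollary 1.** Under the hypotheses of Theorem 1:

1. If $w[k+1]-w[k]\to0$, then $u[k]-\varphi(w[k])\to0$.
2. $x[k]\to x^*$ if and only if $\rho[k]\to0$.
3. There is $C'$, depending only on $N,\mu,L,\alpha$, such that for every $T\ge1$,
$$\sum_{k<TH}\|x[k]-x^*\|^2\le C'\Big(R_0^2+\sum_{k<TH}\rho[k]\Big).$$

*Proof.* In (1) we have $M_t\to0$, so Theorem 1(a) applies. Part (2) follows from Theorem 1(b) and the inequalities (1). For (3), square Theorem 1(b), sum using Young's convolution inequality, and bound $g_t^2$ by $2L/\mu^2$ times the total regret in iteration $t$. ∎

**Remark 1.** Bound (a) has the same form as the tracking bound for gradient play with full information and no lies. Some dependence on $M_t$ is unavoidable, since no agent can respond to a move before it is made. Corollary 1(3) says that the adversaries pay, in their own regret, for any lasting deviation from the NE.

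**Remark 2.** With the largest allowed $\alpha$, the time constant is $O(N^2n\kappa^4)$ steps. By comparison, the step size certified in [1] is exponentially small in $N$.

**Remark 3.** Algorithm 1 does not depend on exact observations. Suppose their errors have norm at most a known $\nu$. Add $(2N+4)\nu$ to $s_i$ in Step 1, and widen the observed blocks by $\nu$ on each side in Step 3. Each measured stake or movement is off by at most $2\nu$, so measured truthful stakes in the last sweep are still at least $E$. The proof of Lemma 5 then holds with $\delta_t+2\nu$ in place of $\delta_t$, and with the stake bound $8\varepsilon_t+(4N+8)\nu$. Bounds (a) and (b) gain a term proportional to $\nu$.

### B. The Exact Graph Condition

On general graphs, an agent may be unable to tell whether anyone else has noticed a conflict. The next lemma shows that its own failure count still gives it a lower bound on every truthful stake.

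**Lemma 6.** Let $(\mathcal G_c,\mathcal G_o)$ be $\mathfrak A$-verifiable and let $\mathcal A\in\mathfrak A$. In iteration $t$ of Algorithm 2:

1. every profile accepted by a truthful agent equals $\xi(t)$;
2. every truthful stake is at most $2\delta_t+2/t$;
3. if $\delta_t<1$, every truthful agent accepts a profile.

*Proof.* We show by induction on the trials that $\mathcal A$ survives at every $i\in\mathcal T$, with the true table. It follows that every successful trial returns the true table, which gives (1).

The tables for $\mathcal A$ at truthful agents are built only from observations and truthful messages. Definition 2 with $A=B=\mathcal A$ gives $O(i,\mathcal A,\mathcal A)=\mathcal N$. So these tables are complete and true.

It remains to check the stake test. Let $p=\lfloor c_i/2\rfloor$, and assume $p\ge1$. Agent $i$ has staked at least $p/t$ in every trial after its $p$th failure. At least $c_i-p\ge p$ such trials precede the current one. Consider any truthful agent $j$.

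- If one of those trials succeeded at $j$, then by induction $j$ read the true stake of $i$, and $s_j\ge p/t$ from then on.
- Otherwise $j$ has failed at least $p$ times, and again $s_j\ge p/t$.

So $\mathcal A$ passes the test, and the induction is complete.

Now suppose a trial fails at $i\in\mathcal T$. Then some $B\ne\mathcal A$ survives at $i$ with a false table. For $m\in O(i,\mathcal A,B)$, the true record of $m$ reaches this table along a path of truthful agents outside $B$. The entry is not $\bot$, so it is true. Hence (V1) fails.

By (V2), there is an agent $a\in O(i,\mathcal A,B)$ that lies in $\mathcal A\setminus B$. Its entry is true and passed the stake test. Thus, with $c_i$ taken before this failure,
$$\delta_t\ge\lfloor c_i/2\rfloor/t .$$

Applying this to the last failure shows that the final count is at most $2t\delta_t+2$. A truthful stake is only ever raised to some $c_i/t$ or to another true stake, which proves (2). If all $2t+1$ trials fail at $i$, the last one gives $\delta_t\ge1$, which proves (3). ∎

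**Theorem 2.** For any directed graphs $\mathcal G_c,\mathcal G_o$ and any family $\mathfrak A$, all known to the agents, the following are equivalent.

1. $(\mathcal G_c,\mathcal G_o)$ is $\mathfrak A$-verifiable.
2. There is a deterministic S-resilient algorithm.
3. There is a deterministic R-resilient algorithm.

When they hold, Algorithm 2 is both S-resilient and R-resilient.

*Proof.* Assume (1), and suppose that $w[k]\to\bar w$ or $\rho[k]\to0$. Then $M_t\to0$ or $g_t\to0$, respectively, so $\delta_t\to0$ by Lemma 4.

By Lemma 6, for all large $t$ we have $u_{t+1}=u_t-\alpha F_{\mathcal T}(\xi(t))$ with $\alpha=\mu/L^2$. Moreover, each truthful action in iteration $t$ is within $2\delta_t+2/t$ of its base action.

If $w[k]\to\bar w$, Lemma 1(2) gives
$$\|u_{t+1}-\varphi(w_{t+1})\|\le q\|u_t-\varphi(w_t)\|+\kappa M_t,$$
so $u[k]\to\varphi(\bar w)$. If $\rho[k]\to0$, Lemma 1(3) gives
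$$\|u_{t+1}-u^*\|\le q\|u_t-u^*\|+\alpha Lg_t,$$
so $u[k]\to u^*$. The inequalities (1) then give $w[k]\to\psi(u^*)=w^*$. This proves (2) and (3).

Conversely, suppose Definition 2 fails for $i,A,B$. Then some $m$ lies outside $O=O(i,A,B)$, and after possibly exchanging $A$ and $B$, the set $O$ misses $B\setminus A$. Take the two runs of Lemma 3 for an S-resilient or R-resilient algorithm.

In run 1, every adversary always plays its NE action. Its cost depends only on its own action, so it also has zero regret. Either form of resilience gives $x_i[k]\to1$, and $x_j[k]\to0$ for $j\ne i,m$.

In run 0, the copying adversaries lie in $O\setminus\{i\}$, so their actions tend to $0$, which is their NE action. The other adversaries play their NE actions throughout. Hence $w[k]\to w^*$ and $\rho[k]\to0$, and resilience gives $x_i[k]\to0$. But agent $i$ plays the same actions in both runs, a contradiction. ∎

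**Corollary 2.** Let $\mathcal G_c=\mathcal G_o$. An S-resilient or R-resilient algorithm exists if and only if Assumption 2 holds for every $\mathcal A\in\mathfrak A$. In that case Algorithm 1 has both properties, without knowing $\mathfrak A$ or the graph. If the graph is undirected, $N\ge D+2$, and $\mathfrak A$ consists of all sets of at most $D$ agents, the condition is $(D+1)$-vertex-connectivity.

*Proof.* Combine Theorem 2, Lemma 2(1) and Corollary 1. In a $(D+1)$-connected graph, every agent has at least $D+1$ neighbours, so it has a truthful observer. ∎

**Remark 4.** These results do not contradict [6], because a transmission is no longer required to finish regardless of what the adversaries play. This concession is necessary whenever (V1) fails for some $i,A,B$. Suppose that in both runs of Lemma 3 every truthful agent with cost $\frac12x_j^2$ converged to $0$. Then the adversaries would converge to their NE actions in both runs, and resilience would give both $x_i[k]\to0$ and $x_i[k]\to1$. So every resilient algorithm must let some adversarial behaviour keep a truthful agent from converging, even to a dominant action.

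## VI. Example

The formation game in [1] has 96 robots, indexed by $\{0,\dots,9\}^2$ without its four corners. Two robots hear and observe each other when their indices are within distance 2 in the maximum norm. The Jacobian of $F$ is $(\mathcal L+N^{-2}\mathbf 1\mathbf 1^{T})\otimes I_2$, where $\mathcal L$ is the grid Laplacian, so Assumption 1 holds. The experiment in [1] has 12 adversaries.

Suppose only that the eight robots
$$(2,2),\ (2,7),\ (7,2),\ (7,7),\ (4,4),\ (4,5),\ (5,4),\ (5,5)$$
are truthful. The first four together observe every robot. The last four are pairwise adjacent, and each of the first four is adjacent to one of them. So Assumption 2 holds, and Theorem 1 applies even if all the other 88 robots lie. No robot needs to know which eight are truthful.

## VII. Conclusion

For strongly monotone games with observed actions, resilient NE seeking does not need a truthful majority. Tying the influence of messages to visible movement bounds the effect of lies by the liars' own movement and regret. Verifiability describes exactly the networks on which deterministic algorithms can be resilient in this sense.

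The results have limits. We assume unconstrained actions and a common clock. An agent whose outgoing links are attacked counts as adversarial, and so does its movement. Algorithm 2 uses exact observations, its cost grows with $|\mathfrak A|$, and we prove no rate for it. We also do not claim incentive compatibility: a far-sighted player may accept permanent regret, in which case Theorem 1 gives an error bound rather than convergence to $x^*$. An efficient algorithm for all verifiable graphs remains open, as does the extension to coupled constraints.

## Appendix

### Proof of Lemma 1

The maps $F_{\mathcal T}(\cdot,w)$ and $F_{\mathcal A}(u,\cdot)$ are $\mu$-strongly monotone and $L$-Lipschitz. Each therefore has a unique zero, and the first inequality in (1) holds. Taking $w=\psi(u')$ in it gives
$$\mu\|\psi(u')-\psi(u)\|\le\|F_{\mathcal A}(u,\psi(u'))-F_{\mathcal A}(u',\psi(u'))\|\le L\|u-u'\|.$$
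The same argument applies to $\varphi$.

Each $J_j$ is $\mu$-strongly convex in $x_j$, with an $L$-Lipschitz gradient. So the regret of $j$ lies between $\|F_j\|^2/(2L)$ and $\|F_j\|^2/(2\mu)$. Summing over $j\in\mathcal A$ gives the rest of (1).

For parts 1 and 2, expand the square and use $1-2\alpha\mu+\alpha^2L^2\le1-\alpha\mu\le q^2$.

For part 3, $F_{\mathcal A}(\hat x)=0$ and $F(x^*)=0$ give
$$\langle F_{\mathcal T}(\hat x),u-u^*\rangle=\langle F(\hat x),\hat x-x^*\rangle\ge\mu\|\hat x-x^*\|^2,$$
and $\|F_{\mathcal T}(\hat x)\|\le L\|\hat x-x^*\|$. The Cauchy–Schwarz inequality yields $\|\hat x-x^*\|\le\kappa\|u-u^*\|$. Finally,
$$\|u-\alpha F_{\mathcal T}(\hat x)-u^*\|^2\le\|u-u^*\|^2-\alpha\mu\|\hat x-x^*\|^2\le q^2\|u-u^*\|^2,$$
where the last step uses $\|\hat x-x^*\|\ge\|u-u^*\|$. ∎
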